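\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=20mm,right=20mm,top=20mm,bottom=20mm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\CH}{\operatorname{CH}}
\newcommand{\chr}{\operatorname{char}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\A}{\mathcal{A}}

\title{On the bilinear complexity of quaternion and octonion division algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that multiplication in an octonion division algebra over a field of characteristic other than $2$ has bilinear complexity at least $20$. For the real octonions the previous lower bound was $18$.

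We also prove that a quaternion division algebra over any field, characteristic $2$ included, has complexity exactly $8$, and that adding it as a direct summand to any bilinear map raises the complexity by exactly $8$. The value $8$ was obtained in [1] for characteristic other than $2$.
\end{abstract}

\begin{definition}
Let $\varphi\colon U\times V\to W$ be a bilinear map of finite-dimensional spaces over a field $F$. A \emph{bilinear algorithm} of length $r$ for $\varphi$ is an identity
\begin{equation}\label{alg}
\varphi(u,v)=\sum_{k=1}^r f_k(u)g_k(v)z_k,\qquad f_k\in U^*,\ g_k\in V^*,\ z_k\in W .
\end{equation}
The least possible $r$ is the \emph{bilinear complexity}, or \emph{rank}, $R(\varphi)$. The map is \emph{nonsingular} if $\varphi(u,v)\ne0$ for all nonzero $u\in U$ and $v\in V$.
\end{definition}

An algebra is identified with its multiplication map, and a direct sum of bilinear maps acts componentwise. Algorithms always have coefficients in $F$, but we will also evaluate them on vectors over the algebraic closure $\Fb$.

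\begin{definition}
A \emph{quaternion algebra} over $F$ is an algebra $H=K\oplus Kj$, where $K$ is a quadratic \'etale $F$-algebra with conjugation $a\mapsto\bar a$, and $ja=\bar aj$, $j^2=q\in F^\times$. An \emph{octonion algebra} is a Cayley--Dickson double $O=H\oplus H$ of a quaternion algebra. Both carry a multiplicative quadratic norm $N$, and they are division algebras exactly when $N$ is anisotropic [13].
\end{definition}

The real quaternions have rank $8$ [4]. The inequality $R(H)\ge8$ is known for all quaternion division algebras [5, Chapter 17], and Lysikov [1] proved equality when $\chr F\ne2$. He used this to classify semisimple algebras of almost minimal rank over infinite fields of characteristic other than $2$ [2]; see also the thesis [3], which treats products of quaternion algebras. For the real octonions Fiduccia and Zalcstein [6] proved $R(O)\ge15$, and Jain [7] recently proved $18\le R(O)\le25$. His lower bound is the case $n=8$ of the estimate $\frac52n-2$, obtained by restricting one factor to a plane.

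Theorem~\ref{quat} removes the condition on the characteristic from the result of [1] and extends it to arbitrary direct sums. Theorem~\ref{oct}, our main result, gives $R(O)\ge20$ for octonion division algebras when $\chr F\ne2$. Thus over such fields every noncommutative composition division algebra of dimension $n$ has rank at least $3n-4$, with equality for $n=4$.

The proof of Theorem~\ref{oct} starts from Strassen's commutator equations [8], written as a Koszul flattening [9]. We let the three-dimensional subspace in these equations vary and obtain an intersection number. Chern classes show that this number is $2$ modulo $4$, while anisotropy of the norm shows that it is divisible by $4$. The use of characteristic classes to obstruct bilinear maps goes back to Hopf [10].

\begin{lemma}\label{zero}
Let \eqref{alg} be an algorithm for a nonsingular map, with $U,V\ne0$. For any nonzero $u\in U\otimes\Fb$ and $v\in V\otimes\Fb$ there is $k$ with $f_k(u)g_k(v)\ne0$. Moreover, $r\ge\dim U+\dim V-1$.
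\end{lemma}

\begin{proof}
If either statement fails, the indices can be split into sets $I$ and $J$ such that each of the systems $f_k=0$ $(k\in I)$ and $g_k=0$ $(k\in J)$ has a nonzero solution over $\Fb$. These systems are linear and defined over $F$. So they have nonzero solutions $u_0,v_0$ over $F$, and $\varphi(u_0,v_0)=0$.
\end{proof}

The next criterion is one half of [1, Lemma 2].

\begin{lemma}\label{two}
Let $(u_i)$ and $(v_k)$ be bases of $U$ and $V$. If there are $z'_i,z''_k\in W$ with $\varphi(u_i,v_k)\in\lin(z'_i,z''_k)$ for all $i,k$, then $R(\varphi)\le\dim U+\dim V$.
\end{lemma}

\begin{proof}
Write $\varphi(u_i,v_k)=\lambda_{ik}z'_i+\mu_{ik}z''_k$. In the dual bases,
$\varphi=\sum_iu_i^*\otimes(\sum_k\lambda_{ik}v_k^*)\otimes z'_i+\sum_k(\sum_i\mu_{ik}u_i^*)\otimes v_k^*\otimes z''_k$.
\end{proof}

\begin{theorem}\label{quat}
Let $H$ be a quaternion division algebra over an arbitrary field $F$. Then $R(H)=8$, and $R(H\oplus\varphi)=8+R(\varphi)$ for every bilinear map $\varphi$ over $F$.
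\end{theorem}

\begin{proof}
\emph{Upper bound.} The field $F$ is infinite by Wedderburn's theorem. Put $c_1=1$ and choose $c_2\in F\setminus\{0,1\}$. Choose $\omega\in K\setminus F$ with $\omega+\bar\omega=1$. For $i,k\in\{1,2\}$ put
\[
a_i=c_i\omega+\bar\omega,\qquad m_{ik}=c_i\omega+c_k\bar\omega .
\]
Then $a_1=1$ and $a_2\notin F$. Also $a_i\bar a_k\in Fm_{ik}$: for $i=k$ both elements are nonzero scalars, and for $i\ne k$ they are equal. Take the bases
\[
(u_1,\dots,u_4)=(a_1,\,a_2,\,ja_1,\,ja_2),\qquad (v_1,\dots,v_4)=(\bar a_1,\,\bar a_2,\,\bar a_1j,\,\bar a_2j)
\]
and the elements
\[
z'_i=c_i\omega+\bar\omega j,\quad z'_{i+2}=c_i\bar\omega+\omega j,\quad
z''_k=c_k\bar\omega-\bar\omega j,\quad z''_{k+2}=c_k\omega-\omega j .
\]
The products $u_iv_k$, $u_iv_{k+2}$, $u_{i+2}v_k$, $u_{i+2}v_{k+2}$ are scalar multiples, respectively, of
\[
m_{ik}=z'_i+z''_k,\quad m_{ik}j=c_kz'_i-c_iz''_{k+2},\quad
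\bar m_{ik}j=c_kz'_{i+2}-c_iz''_k,\quad \bar m_{ik}=z'_{i+2}+z''_{k+2}.
\]
Lemma~\ref{two} gives $R(H)\le8$.

\emph{Lower bound.} Let \eqref{alg} compute $H$, and identify $H\otimes\Fb$ with $\Fb^{2\times2}$. For nonzero columns $\alpha,\beta,\gamma$ put $u=\alpha\beta^T$ and $v=(\beta_2,-\beta_1)^T\gamma^T$. Since $uv=0$, the vector $(f_k(u)g_k(v))_k$ lies in the $(r-4)$-dimensional space of linear relations among the $z_k$. It is nonzero by Lemma~\ref{zero}. Its coordinates in this space are $r-4$ forms of degree $(1,2,1)$ with no common zero on $(\mathbb P^1)^3$. Hence $r-4\ge4$.

\emph{Direct sums.} Take an algorithm of length $r$ for $H\oplus\varphi$, where $\varphi\colon U\times V\to W$. We claim that there are disjoint sets $I,J$ of indices such that $(f_k|_H)_{k\in I}$ and $(g_k|_H)_{k\in J}$ are bases of $H^*$. For a set $D$ of indices, let $U_D$ and $V_D$ be the common kernels in $H$ of the $f_k$ and of the $g_k$ with $k\in D$. By the matroid union theorem [14, Chapter 42], the claim holds if
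\[
r-|D|\ge\dim U_D+\dim V_D\quad\text{for every }D .
\]
By symmetry assume $\dim U_D\ge\dim V_D$, and discard the trivial case $U_D=0$. The terms outside $D$ compute the product $U_D\times H\to H$. If $V_D=H$, then $U_D=H$ and there are at least $8$ such terms. Otherwise Lemma~\ref{zero} gives at least $\dim U_D+3\ge\dim U_D+\dim V_D$ of them. This proves the claim.

Now use the standard substitution argument [5, Chapter 17]. There are linear maps $\alpha\colon U\to H$ and $\beta\colon V\to H$ with $f_k(\alpha u,u)=0$ for $k\in I$ and $g_k(\beta v,v)=0$ for $k\in J$. Evaluating the algorithm at $(\alpha u,u)$, $(\beta v,v)$ and projecting to $W$ computes $\varphi$ with $r-8$ terms. So $R(H\oplus\varphi)\ge8+R(\varphi)$, and the reverse inequality is clear.
\end{proof}

From now on $\chr F\ne2$, $O$ is an octonion division algebra, and $U\subset O$ is a six-dimensional $F$-subspace. Put $\langle u,u'\rangle=N(u+u')-N(u)-N(u')$. Let $V$ and $W$ be two copies of $O$. An element $u\in O$ acts on the orthogonal sum $V\oplus W$ by $v\mapsto uv\in W$ and $w\mapsto\bar uw\in V$. We write this action with a dot. The operators are self-adjoint and satisfy
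\[
u\cdot u'\cdot s+u'\cdot u\cdot s=\langle u,u'\rangle s .
\]
Unless stated otherwise, vectors, subspaces and points are now taken over $\Fb$.

Over $\Fb$ the space $V\oplus W$ is the spinor module of the Clifford algebra of $N$. It is the exterior algebra of a four-dimensional space, with $V$ and $W$ as its two parity components. This model gives the following standard facts.
\begin{itemize}
\item If $L$ is totally isotropic of dimension $i\in\{1,2,3\}$, its annihilators $V_L\subset V$ and $W_L\subset W$ have dimension $2^{3-i}$. For an isotropic line $b$ we have $V_b=b\cdot W$ and $W_b=b\cdot V$.
\item Let $S\subset U$ be totally isotropic with basis $e_1,e_2,e_3$. Let $e_1^*,e_2^*,e_3^*\in U$ span a totally isotropic space, with $\langle e_i,e_j^*\rangle=\delta_{ij}$, and let $v_0,w_0$ span $V_S,W_S$. Then $V$ has the basis
\begin{equation}\label{basis}
v_0,\qquad e_i^*\cdot w_0,\qquad e_i^*\cdot e_j^*\cdot v_0\ \ (i<j),\qquad e_1^*\cdot e_2^*\cdot e_3^*\cdot w_0 .
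\end{equation}
Interchanging $v_0$ and $w_0$ gives a basis of $W$.
\end{itemize}
Fix also a nonzero $F$-vector $a\in O$ orthogonal to $U$. Its action is invertible and identifies $V_L$ with $W_L$ for all totally isotropic $L\subset U$.

\begin{definition}
Let $S\subset U$ have dimension $3$. A linear map $y$ from $S$ to $V$ or to $W$ is \emph{symmetric} if the bilinear map $\mu_y(u,u')=u\cdot y(u')$ is symmetric on $S$.
\end{definition}

\begin{lemma}\label{types}
Let $y\colon S\to V$ be symmetric. If $S$ is totally isotropic, then $\mu_y$ takes values in the line $W_S$. If $y$ is injective, then $N|_S$ has rank at most $1$ and exactly one of the following holds:
\begin{enumerate}
\item[(a)] there is a totally isotropic plane $L\subset S$ with $y(L)\subset V_L$;
\item[(b)] $S$ is totally isotropic and the form $\mu_y$ is nondegenerate.
\end{enumerate}
\end{lemma}

\begin{proof}
The expression $u\cdot u'\cdot y(u'')$ is symmetric in its last two arguments. On the permutations of a pairwise orthogonal triple it is also skew in the first two. Since $\chr F\ne2$, it vanishes on every such triple. This proves the first assertion.

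Let $y$ be injective and take an orthogonal basis $e_1,e_2,e_3$ of $S$. If $e_1$ and $e_2$ were both nonisotropic, then $e_1\cdot e_2\cdot y(e_3)=0$ would give $y(e_3)=0$. So $N|_S$ has rank at most $1$. If only $e_1$ is nonisotropic, put $L=\lin(e_2,e_3)$. Then $e_1\cdot L\cdot y(L)=0$, which gives (a). If $S$ is totally isotropic, then (a) says that the ternary form $\mu_y$ vanishes on a plane. Over $\Fb$ this happens exactly when the form is degenerate.
\end{proof}

The same lemma holds with $V$ and $W$ interchanged. For totally isotropic $S$, it shows together with \eqref{basis} that the symmetric maps $S\to V$ are exactly those of the form
\begin{equation}\label{param}
y(e_i)=\sum_l\nu_{il}\,e_l^*\cdot w_0+\lambda_iv_0,\qquad \nu_{il}=\nu_{li}.
\end{equation}
Here $\nu$ is the matrix of $\mu_y$.

\begin{lemma}\label{mirror}
Let $y\colon S\to V$ be symmetric of type (b), and let $y'\colon S\to W$ be symmetric. Suppose that for every $u\in U$ the form $\langle u\cdot y(u'),y'(u'')\rangle$ is symmetric in $u',u''\in S$. Then $y'$ is not injective.
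\end{lemma}

\begin{proof}
Choose the basis of $S$ so that $y(e_i)=e_i^*\cdot w_0+\lambda_iv_0$. Write $y'(e_j)=\sum_l\nu_{jl}\,e_l^*\cdot v_0+\kappa_jw_0$ with $\nu$ symmetric.

Let $s,s'\in\{v_0,w_0\}$, and let $\pi$ be a product of operators $e_i^*$ in which $e_n^*$ does not occur. Then $\langle\pi\cdot s,s'\rangle=0$. Indeed, $s=e_n\cdot e_n^*\cdot s$, and $e_n$ can be moved past $\pi$ and onto $s'$. In particular $v_0$ is orthogonal to the first seven vectors in \eqref{basis}, so $c=\langle e_1^*\cdot e_2^*\cdot e_3^*\cdot w_0,v_0\rangle\ne0$. With the alternating symbol $\varepsilon$ we obtain
\[
\langle e_m^*\cdot y(e_i),y'(e_j)\rangle=c\sum_l\nu_{jl}\,\varepsilon_{lmi}.
\]
This must be symmetric in $i,j$. Let $\{i,j,n\}=\{1,2,3\}$. Taking $m=i$ gives $\nu_{in}=0$, and taking $m=n$ gives $\nu_{jj}=-\nu_{ii}$. Since $\chr F\ne2$, it follows that $\nu=0$, so the image of $y'$ lies in a line.
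\end{proof}

We use Chow groups of schemes over $F$, as in [11]. Projective bundles parametrise lines. Let $\Gamma=\mathrm{Gr}(3,U)$, with tautological bundle $S$. Let $\Pi=\mathbb P(\Hom(S,V))\to\Gamma$, with points $(S,y)$, and put $\zeta=c_1(\mathcal O_\Pi(1))$. On the four-dimensional quadric $N=0$ in $\mathbb P(U)$, let $b$ be the tautological line bundle and $x=c_1(b^*)$. The annihilators $V_b\cong W_b$ are vector bundles on this quadric. They are built from the spinor bundles of [15], and we compute their Chern classes directly.

\begin{lemma}\label{chern}
Modulo torsion, $c(V_b)=1-2x+2x^2-x^3$. The class $\zeta$ has degree $0$ on every complete curve in $\Pi$ consisting of injective symmetric maps of type (a).
\end{lemma}

\begin{proof}
The action gives an exact sequence $0\to V_b\to V\to b^*\otimes W_b\to0$, where $V$ is a trivial bundle. Since $x^5=0$, we get
\[
\operatorname{ch}V_b=\frac{8}{1+e^x}=4-2x+\frac{x^3}6 .
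\]
Newton's identities give the first assertion.

For the second, the triples $(S,y,L)$ satisfying condition (a) form a projective scheme. Replacing the curve by a smooth projective curve over $\Fb$ that covers it, we may therefore assume that $L$ is a subbundle of $S$. Choose a line subbundle $b\subset L$. The action of $L$ gives a sequence
\[
0\to V_L\to V_b\to(L/b)^*\otimes W_L\to0,
\]
which is exact by comparison of ranks. Since $W_L\cong V_L$ and $\deg V_b=2\deg b$, we obtain $\deg V_L=\deg L$. On the other hand, $y$ gives an isomorphism $L\otimes\mathcal O(-1)\cong V_L$. Hence $\deg\zeta=0$.
\end{proof}

In Lemmas~\ref{inj}--\ref{even} we assume, for a contradiction, that the product $U\times O\to O$ has rank at most $17$. Delete the terms with $f_k=0$ and, if necessary, add terms with $f_k\ne0$ and $g_k=0$. This gives an identity over $F$
\begin{equation}\label{seventeen}
\langle u\cdot v,w\rangle=\sum_{k=1}^{17}f_k(u)g_k(v)h_k(w),\qquad 0\ne f_k\in U^*,\ g_k\in V^*,\ h_k\in W^*.
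\end{equation}
By self-adjointness it is an algorithm for both nonsingular maps $U\times V\to W$ and $U\times W\to V$. We write $g_ky$ for $g_k\circ y\in S^*$, and keep the symbol $f_k$ for $f_k|_S$.

\begin{lemma}\label{inj}
If $y\colon S\to V$ is nonzero and $f_k\wedge g_ky=0$ for all $k$, then $y$ is symmetric and injective. The same holds for $y'\colon S\to W$, with $h_k$ in place of $g_k$.
\end{lemma}

\begin{proof}
The hypothesis says that $f_k(u)g_k(y(u'))=f_k(u')g_k(y(u))$ for all $u,u'\in S$. By \eqref{seventeen}, $y$ is symmetric. If $u\ne0$ and $y(u)=0$, choose $u'$ with $y(u')\ne0$. Then $f_k(u)g_k(y(u'))=0$ for all $k$, contrary to Lemma~\ref{zero}.
\end{proof}

We now construct the intersection number. A section $s$ of a vector bundle $E$ of rank $n$ on a scheme $T$ has a zero scheme $Z(s)$ and a localised top Chern class
\[
e(E,s)\colon\CH_i(T)\to\CH_{i-n}(Z(s)),
\]
which is the refined Gysin map of the zero section. We need three properties [11, Theorems 6.2, 6.4, 6.5 and Section 14.1]. No transversality is required for them.
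\begin{enumerate}
\item[(i)] Followed by push-forward to $T$, this map is multiplication by $c_n(E)$.
\item[(ii)] These maps commute with proper push-forward, with flat pull-back, and with each other.
\item[(iii)] If $0\to E_0\to E\to E_1\to0$ is exact and $s_1$ is the image of $s$, then $e(E,s)=e(E_0,s|_{Z(s_1)})\circ e(E_1,s_1)$.
\end{enumerate}

Let $\Gamma'\to\Gamma$ be the fibre product of $17$ copies of $\mathbb P(S^*)$, with tautological lines $\ell_k\subset S^*$. The bundle
\[
Q=\bigoplus_{k=1}^{17}S^*/\ell_k
\]
has rank $34$ and a section $f=(f_k\bmod\ell_k)_k$. For a scheme $T$ over $\Gamma$, let $T^\flat$ be the zero scheme of $f$ in $T\times_\Gamma\Gamma'$. For $\alpha\in\CH_i(T)$, let $\alpha^\flat\in\CH_i(T^\flat)$ be obtained by pulling back to $T\times_\Gamma\Gamma'$ and applying $e(Q,f)$. By (ii), the operation $\flat$ commutes with proper push-forward, restriction to open sets, and localised top Chern classes.

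On $\Gamma^\flat$ each $f_k$ is a section of $\ell_k$. So there are bundle maps
\[
\Hom(S,V)\xrightarrow{\ G\ }Q\xrightarrow{\ B\ }\Hom(S,W)^*\otimes\det S^*,
\]
\[
G(y)=(g_ky\bmod\ell_k)_k,\qquad B\bigl((\alpha_k)_k\bigr)(y')=\sum_kf_k\wedge\alpha_k\wedge h_ky' .
\]
By \eqref{seventeen}, their composite $M=BG$ is already defined on $\Gamma$:
\begin{equation}\label{M}
M(y)(y')(u_1,u_2,u_3)=\sum_{\sigma\in\mathfrak S_3}\operatorname{sgn}(\sigma)\,\langle u_{\sigma1}\cdot y(u_{\sigma2}),\,y'(u_{\sigma3})\rangle .
\end{equation}
Thus $M(y)=0$ exactly when $y$ is symmetric. Let $Y\subset\Pi$ be the zero scheme of $M(y)$, and let $X\subset Y^\flat$ be the zero scheme of $G(y)$. By Lemma~\ref{inj}, the map $y$ is injective at every point of $X$. Note also that
\begin{equation}\label{coker}
y'\ \text{annihilates the image of }B\iff f_k\wedge h_ky'=0\ \text{ for all }k .
\end{equation}

Let $\Phi$ be the variety of pairs $(b,S)$, where $b\subset S$ is a line and $\langle b,S\rangle=0$. It is a $\mathrm{Gr}(2,4)$-bundle over the quadric, so $\dim\Phi=8$. It carries the bundles
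\[
\A=\{y\in\Hom(S,V): y(b)\subset V_b\},\qquad \A'=\Hom(S/b,W_b)\subset\Hom(S,W),
\]
of ranks $20$ and $8$. We have $M(y)(y')=0$ for $y\in\A$ and $y'\in\A'$. To see this, evaluate \eqref{M} on a basis of $S$ containing a generator of $b$. The terms with $y'(b)$ vanish. In each remaining term the first entry lies in $b\cdot V$, because $y(b)\subset b\cdot W$ and $b$ anticommutes with $S$. The second entry lies in $W_b$, which is orthogonal to $b\cdot V$.

No element of $\A'$ is injective. By \eqref{coker} and Lemma~\ref{inj}, the map $Q\to(\A')^*\otimes\det S^*$ induced by $B$ is therefore surjective everywhere on $\Phi^\flat$. Its kernel $E$ is a vector bundle of rank $26$, and $G$ maps $\A$ into $E$.

Let $P=\mathbb P(\A)$, of dimension $27$, and let $\rho\colon P\to\Pi$ forget $b$. We use the same letter for $P^\flat\to\Pi^\flat$. On $P^\flat$, $G(y)$ is a section of $E(1)=E\otimes\mathcal O(1)$ with zero scheme $\rho^{-1}X$. Define
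\[
\xi=e(E(1),G(y))\,[P]^\flat\in\CH_1(\rho^{-1}X),\qquad d=\deg(\zeta\cap\xi).
\]

\begin{lemma}\label{odd}
$d\equiv2\pmod4$.
\end{lemma}

\begin{proof}
Let $p_1,p_2$ be the Chern roots of $(S/b)^*$ on $\Phi$. Then $S^*$ has roots $x,p_1,p_2$. Put
\[
\gamma=1+c_1(S^*)+c_2(S^*)=(1+p_1)(1+p_2)+x(1+p_1+p_2).
\]
On $\mathbb P(S^*)$, with $\theta=c_1(\ell^*)$, we have
\[
c_1(S^*/\ell)=\theta+c_1(S^*),\quad c_2(S^*/\ell)=\theta^2+c_1(S^*)\theta+c_2(S^*),\quad \theta\,c_2(S^*/\ell)=-c_3(S^*).
\]
So $c_2(S^*/\ell)\,c(S^*/\ell)$ pushes forward to $\gamma$, and $c_{34}(Q)\,c(Q)$ pushes forward to $\gamma^{17}$. We have $\zeta\,c_{26}(E(1))=\sum_ic_i(E)\zeta^{27-i}$, and $\zeta^{19+i}$ pushes forward from $P$ to the degree $i$ part of $c(\A)^{-1}$. By (i),
\[
d=\int_\Phi\Psi,\qquad \Psi=\frac{\gamma^{17}}{c(\A)\;c((\A')^*\otimes\det S^*)} .
\]

The bundle $\A$ is an extension of $b^*\otimes V_b$ by $\Hom(S/b,V)$. The bundle $(\A')^*\otimes\det S^*$ is the tensor product of $W_b^*$ and a bundle with roots $x+p_1$, $x+p_2$. Put $\chi_\pm(t)=t^4\pm2xt^3+2x^2t^2\pm x^3t$. Torsion does not affect degrees, so by Lemma~\ref{chern} we may take
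\[
\Psi=\frac{\gamma^{17}}{(1+p_1)^8(1+p_2)^8\,\chi_-(1+x)\,\chi_+(1+x+p_1)\,\chi_+(1+x+p_2)}\in\mathbb Z[[x,p_1,p_2]].
\]

Consider the variety of flags $b\subset S_2\subset S$ in $U$, where $x,p_1,p_2$ are the first Chern classes of the duals of the successive quotients. By the projective bundle formula, the integral of $\psi(x,p_1,p_2)$ over it is the coefficient of $x^5p_1^5p_2^5$ in $\psi\,(p_1-x)(p_2-x)(p_2-p_1)$. Forgetting $S_2$ is a $\mathbb P^1$-bundle, and $p_1$ has degree $1$ on its fibres. In the variety of all pairs $b\subset S$, the subvariety $\Phi$ is the transversal zero locus of the section $\langle b,\cdot\rangle$ of $b^*\otimes S^*$, so its class is $2x(x+p_1)(x+p_2)$. Consequently
\begin{equation}\label{coef}
d=2\,[x^4p_1^5p_2^5]\ \Psi\,(p_1^2-x^2)(p_2^2-x^2)\,p_1(p_2-p_1),
\end{equation}
where the bracket denotes a coefficient.

We compute this coefficient in $\mathbb F_2[x,p_1,p_2]/(x^5,p_1^6,p_2^6)$. There $t^8=1$ for every $t$ with constant term $1$. Both $\chi_\pm$ become $\chi(t)=t^4+x^3t$, and for such $t$ we have $\chi(t+x)=\chi(t)$ and $\chi(t)^2=1$. Hence, with $\alpha_i=1+p_i$,
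\[
\Psi=\gamma\,\chi(1)\chi(\alpha_1)\chi(\alpha_2)=\bigl(\alpha_1\alpha_2+x(1+p_1+p_2)\bigr)\bigl(\alpha_1^4\alpha_2^4+x^3\Theta\bigr),
\]
where
\[
\Theta=\alpha_1^4\alpha_2^4+\alpha_1^4\alpha_2+\alpha_1\alpha_2^4=1+p_1+p_2+p_1^4p_2+p_1p_2^4+p_1^4p_2^4 .
\]
The coefficient of $x^4$ in $\Psi\,(p_1^2-x^2)(p_2^2-x^2)$ is therefore
\[
\alpha_1^5\alpha_2^5+p_1^2p_2^2(1+p_1+p_2)\Theta .
\]
The first summand has degree $8$ part $p_1^4p_2^4$, and the second has no terms of degree $8$. So the coefficient in \eqref{coef} is odd.
\end{proof}

We will use Springer's theorem: an anisotropic quadratic form remains anisotropic over every field extension of odd degree [12, Corollary 18.5].

\begin{lemma}\label{even}
$d\equiv0\pmod4$.
\end{lemma}

\begin{proof}
Let $Y^\circ\subset Y$ be the set of maps of type (b). It is open and defined over $F$, because by Lemma~\ref{types} its complement is the union of two closed sets: the noninjective maps and the maps satisfying (a). Put $X^\circ=X\cap(Y^\circ)^\flat$. All points of $X\setminus X^\circ$ have type (a).

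\emph{Step 1: $B$ is surjective at every point of $X^\circ$.} Suppose not. By \eqref{coker} there is $y'\ne0$ with $f_k\wedge h_ky'=0$ for all $k$. It is symmetric and injective by Lemma~\ref{inj}. The kernel of $f_k$ in $U$ is a five-dimensional anisotropic $F$-space. It is therefore nondegenerate and cannot contain the totally isotropic space $S$. So $f_k|_S\ne0$, and both $g_ky$ and $h_ky'$ are multiples of $f_k|_S$. By \eqref{seventeen}, $\langle u\cdot y(u'),y'(u'')\rangle$ is symmetric in $u',u''$ for every $u\in U$. This contradicts Lemma~\ref{mirror}.

\emph{Step 2: a class on $Y^\circ$ that is divisible by $2$.} On $\Phi$, let $E_1$ be the kernel of the restriction map
\[
\Hom(S,W)^*\otimes\det S^*\to(\A')^*\otimes\det S^* .
\]
It has rank $16$, and $M$ maps $\A$ into it. Put
\[
\eta=e(E_1(1),M(y))\,[P]\in\CH_{11}(\rho^{-1}Y).
\]
We claim that $(\rho_*\eta)|_{Y^\circ}$ is divisible by $2$.

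The totally isotropic three-dimensional subspaces of $U$ form a smooth variety of dimension $3$. By \eqref{param}, the symmetric maps form a vector bundle of rank $9$ over it, and $y\mapsto\mu_y$ is a surjection onto $\operatorname{Sym}^2S^*\otimes W_S$. With its reduced structure, $Y^\circ$ is open in the associated projective bundle, so it has pure dimension $11$.

The fibre of $\rho$ over $(S,y)\in Y^\circ$ is the conic $\mu_y(b,b)=0$ in $\mathbb P(S)$. At the generic point of a component of $Y^\circ$, the form $\mu_y$ is, up to a scalar, the generic ternary quadratic form over a field, with further indeterminates adjoined. It is therefore anisotropic, and by Springer's theorem every closed point of this conic has even degree. An $11$-dimensional subvariety of $\rho^{-1}Y$ contributes to $(\rho_*\eta)|_{Y^\circ}$ only if it dominates a component of $Y^\circ$. In that case it contributes the component multiplied by the degree of such a closed point. This proves the claim.

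\emph{Step 3: $(\rho_*\xi)|_{X^\circ}$ is divisible by $2$.} Let $\Omega\subset\Gamma^\flat$ be the open set where $B$ is surjective, and let $E_0=\ker B$, a bundle of rank $10$ on $\Omega$. On the part of $\Phi^\flat$ above $\Omega$ there is an exact sequence
\[
0\to E_0\to E\xrightarrow{\ B\ }E_1\to0 ,
\]
and $B$ sends $G(y)$ to $M(y)$. By (ii) and (iii), $\xi=e(E_0(1),G(y))\,\eta^\flat$ above $\Omega$. The bundle $E_0(1)$ and its section $G(y)$ do not involve $b$: they are pulled back from the part of $Y^\flat$ above $\Omega$. Hence, by (ii),
\[
\rho_*\xi=e(E_0(1),G(y))\,(\rho_*\eta)^\flat\quad\text{above }\Omega .
\]
By Step 1, all of $X^\circ$ lies above $\Omega$. Restricting to $X^\circ$ and applying Step 2 gives the assertion.

\emph{Step 4: conclusion.} The exact sequence $\CH_1(X\setminus X^\circ)\to\CH_1(X)\to\CH_1(X^\circ)\to0$ now gives
\[
\rho_*\xi=2\xi_1+\xi_2,
\]
where $\xi_1\in\CH_1(X)$ and $\xi_2$ is supported on $X\setminus X^\circ$. By Lemma~\ref{chern}, $\deg(\zeta\cap\xi_2)=0$. At any closed point of $X$ the form $N|_S$ is degenerate by Lemma~\ref{types}, so $N$ is isotropic over the residue field. By Springer's theorem, every closed point of $X$ has even degree. Thus $\deg(\zeta\cap\xi_1)$ is even, and $d=2\deg(\zeta\cap\xi_1)$ is divisible by $4$.
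\end{proof}

\begin{theorem}\label{oct}
Let $O$ be an octonion division algebra over a field $F$ with $\chr F\ne2$. For every six-dimensional subspace $U\subset O$, the product $U\times O\to O$ has rank at least $18$. Consequently $R(O)\ge20$.
\end{theorem}

\begin{proof}
Lemmas~\ref{odd} and~\ref{even} contradict each other, so no identity \eqref{seventeen} exists. This proves the first statement.

In any algorithm of length $r$ for $O$ the forms $f_k$ span $O^*$, so we may assume that $f_1$ and $f_2$ are independent. Restricting the first argument to the six-dimensional space $U=\ker f_1\cap\ker f_2$ removes two terms. Hence $r-2\ge18$.
\end{proof}

Together with the upper bound of [7], this gives $20\le R(O)\le25$ for the real octonions. The exact value remains open.

\smallskip
{\bf Bibliography}

\begin{enumerate}
\item V.~Lysikov. On bilinear algorithms for multiplication in quaternion algebras // arXiv:1206.5501.~--- 2012.
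\item V.~V.~Lysikov. On the algebras of almost minimal rank // Discrete Mathematics and Applications.~--- 2012.~--- doi:10.1515/dma-2012-034.
\item V.~V.~Lysikov. Some questions in the complexity theory of bilinear maps (in Russian).~--- PhD thesis, Moscow State University, 2013.
\item T.~D.~Howell, J.-C.~Lafon. The complexity of the quaternion product.~--- Technical Report TR 75-245, Cornell University, 1975.
\item P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi. Algebraic complexity theory.~--- Springer, 1997.
\item C.~M.~Fiduccia, Y.~Zalcstein. Algebras having linear multiplicative complexities // Journal of the ACM.~--- 1977.~--- vol.~24, no.~2.~--- pp.~311--331.
\item H.~Jain. Bounds on the real tensor rank of octonion multiplication // arXiv:2608.16649.~--- 2026.
\item V.~Strassen. Rank and optimal computation of generic tensors // Linear Algebra and its Applications.~--- 1983.~--- vol.~52/53.~--- pp.~645--685.
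\item J.~M.~Landsberg, G.~Ottaviani. New lower bounds for the border rank of matrix multiplication // Theory of Computing.~--- 2015.~--- vol.~11.~--- pp.~285--298.
\item H.~Hopf. Ein topologischer Beitrag zur reellen Algebra // Commentarii Mathematici Helvetici.~--- 1940/41.~--- vol.~13.~--- pp.~219--239.
\item W.~Fulton. Intersection theory, 2nd ed.~--- Springer, 1998.
\item R.~Elman, N.~Karpenko, A.~Merkurjev. The algebraic and geometric theory of quadratic forms.~--- American Mathematical Society, 2008.
\item T.~A.~Springer, F.~D.~Veldkamp. Octonions, Jordan algebras and exceptional groups.~--- Springer, 2000.
\item A.~Schrijver. Combinatorial optimization: polyhedra and efficiency.~--- Springer, 2003.
\item G.~Ottaviani. Spinor bundles on quadrics // Transactions of the American Mathematical Society.~--- 1988.~--- vol.~307.~--- pp.~301--316.
\end{enumerate}
\end{document}
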